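# What a binary after-image remembers: stimulus and analytic non-linearity in a neural field with generic subcritical coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neural field model of MacKay-type illusions, the percept is the sign of a stationary state. We ask what one such black-and-white image, observed only far from the stimulus, reveals about its causes. The connectivity is a known balanced difference of Gaussians, the coupling is subcritical with known linear gain, and the stimulus is any non-zero bounded function confined to a disc of the visual field. Under an arithmetic condition on the width ratio $\kappa$, satisfied by $\kappa^2=2$, and for all but countably many gains, we prove that the after-image determines both the stimulus and a real-analytic response function, up to one common scale factor. For a known analytic response function, it then determines the stimulus exactly if and only if that function is non-linear. For $\kappa^2=2$ and response functions that are linear near rest, no subcritical gain is exceptional: the after-image determines the firing rate on the whole cortex up to a factor.

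## 1. Introduction

An observer of a geometric illusion can report where the dark and light bands lie, but not the cortical activity behind them. This is the situation with the rings that MacKay (1957) saw across a fan of rays, and with those that Billock and Tsou (2007) induced around a fan confined to the fovea. Tamekue, Prandi and Chitour (2022) build this limitation into their description of both effects. They use the equation of Amari (1977),
$$
\partial_t a=-a+\mu\,\omega*f(a)+I, \tag{NF}
$$
and identify the percept with the *binary pattern* of the stationary state, black where $a>0$ and white elsewhere. They prove that a linear response function $f$ cannot account for the second effect, and find numerically that the outcome depends strongly on the shape of $f$.

Here we ask the converse question. Can the shape of $f$, and the stimulus $I$, be read off the after-image? The data look poor. There is one experiment, only signs are recorded, and the stimulated region is not observed. For a rotation-invariant stimulus, the whole record is a sequence of ring radii.

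Our main finding is that these data generically determine both unknowns, up to the obvious scaling $(I,f)\mapsto(cI,\,cf(\cdot/c))$. Theorem 6 proves this for real-analytic $f$, under condition (K) on the kernel, and for all subcritical $\mu$ outside a countable set that depends on neither $f$ nor $I$. The non-linearity thus adds information: a linear cortex forgets the contrast of the stimulus, whereas a non-linear one records it in the position of the illusory contours.

The parameters $\kappa^2=2$, $\mu=1$ used by Tamekue et al. (2022) for the MacKay effect belong to the excluded set. Theorem 10 covers them by a different, arithmetic argument. It holds for $\kappa^2=2$ and every subcritical $\mu$, provided $f$ is linear near $0$.

We end with earlier work. The later studies of this model (Tamekue et al., 2023, 2024; Bolelli and Prandi, 2024) go from the stimulus to the percept, and the known invertibility of the input-output map requires $f$ and the entire state. Inverse problems for neural fields and networks recover connections or gain functions from recorded activity (Potthast and beim Graben, 2009; Pikovsky, 2017; Alswaihli et al., 2018). Recovery from zero crossings is classical for linear filters. Logan (1977) treats band-pass signals, and Allen and Kon (2014) use the zeros of a wavelet transform at infinitely many scales. Our term-by-term comparison of zero sets in Section 4 follows the same principle as the latter. Taylor coefficients of a non-linearity are recovered order by order in elliptic inverse problems, from families of chosen inputs (e.g. Lassas et al., 2019). We know of no earlier uniqueness theorem for the binary pattern of a neural field, even with linear $f$.

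**Notation.** Cortical coordinates are $(x,y)$, where $x$ is the logarithm of eccentricity and $y$ is the polar angle. For functions of $(x,y)$, the symbols $O$ and $o$ refer to $x\to+\infty$, uniformly in $y$. Positive constants $C,c_0,\epsilon$ may change from line to line.

## 2. The neural field model

### 2.1 Assumptions on the parameters

Since $y$ is an angle, we work on the cylinder $\mathcal C=\mathbb R\times(\mathbb R/L\mathbb Z)$, with any period $L>0$. Angular wave numbers are $k\in\lambda\mathbb Z$, where $\lambda=2\pi/L$.

The kernel $\omega$ is the difference of the centred Gaussian densities on $\mathbb R^2$ with variances $\sigma^2$ and $\kappa^2\sigma^2$, where $\kappa>1$. As $L$ is arbitrary, we may rescale so that $\sigma^2=2$. With $b=\kappa^2$,
$$
\omega*e^{-px+iky}=W(p^2-k^2)\,e^{-px+iky},\qquad W(z)=e^z-e^{bz}.
$$
The threshold $\mu_c$ for spontaneous patterns is given by $1/\mu_c=\max_{\mathbb R}W=(b-1)b^{-b/(b-1)}$. We fix $0<\mu<\mu_c$.

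A *response function* is a non-decreasing Lipschitz function $f$, smooth near $0$, such that
$$
f(0)=0,\qquad f'(0)=1,\qquad \mu\operatorname{Lip}(f)<\mu_c .
$$
The slope at rest has been absorbed into $\mu$, which is therefore the linear gain. A *foveal stimulus* is a function $I\in L^\infty(\mathcal C)$ that vanishes for large $x$.

### 2.2 Stationary states and binary after-images

**Lemma 1.** *For every response function $f$ and foveal stimulus $I$, the equation $a=\mu\omega*f(a)+I$ has a unique bounded solution. It satisfies $a=O(e^{-\eta x})$ for some $\eta>0$.*

*Proof.* We use exponential weights, as in Combes and Thomas (1973). If $\phi(x)$ is $\eta$-Lipschitz, then
$$
|e^\phi(\omega*u)-\omega*(e^\phi u)|\le\big((e^{\eta|x|}-1)|\omega|\big)*|e^\phi u| .
$$
Convolution with $\omega$ has norm at most $1/\mu_c$ on $L^2(\mathcal C)$. So for small $\eta$, the map $u\mapsto I+\mu\omega*f(u)$ is a contraction for all the norms $\|e^\phi u\|_2$, with one constant. Its iterates from $0$ converge to a solution $a$ with $\|e^\phi a\|_2\le C\|e^\phi I\|_2$ whenever the right side is finite. By Cauchy–Schwarz, $e^\phi|\omega*f(a)|\le C\|e^\phi I\|_2$. The weights $\phi=-\eta|x-x_0|$ give boundedness and uniqueness, and $\phi=\eta x$ gives the decay. ∎

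The state $a$ is smooth for large $x$. We say that two states $a_1,a_2$ have **the same after-image** if, for some $R$,
$$
\{a_1>0\}\cap\{x>R\}=\{a_2>0\}\cap\{x>R\}.
$$
Both states then vanish on the boundary of $\{a_1>0\}$ for large $x$.

### 2.3 Decaying modes

Put $E=1-\mu W$ and $K=1/E-1$.

**Lemma 2.** *(i) The zeros of $E$ are non-real, simple and uniformly separated, and they lie in a vertical strip. Moreover, $|E(z)|\ge c_0\min\{1,\operatorname{dist}(z,E^{-1}(0))\}$.*

*(ii) The zeros in the upper half-plane form real-analytic branches $z(\mu)$, $0<\mu<\mu_c$, labelled by distinct positive odd integers $N$. As $\mu\to0$, we have $\operatorname{Re}z\to+\infty$ and*
$$
bz+\log\big(1-e^{-(b-1)z}\big)=\log(1/\mu)+i\pi N. \tag{1}
$$

*Proof.* We have $E>0$ on $\mathbb R$. Also $E\to1$ as $\operatorname{Re}z\to-\infty$, and $|E|\to\infty$ as $\operatorname{Re}z\to+\infty$. The identities $bW-W'=(b-1)e^z$ and $W-W'=(b-1)e^{bz}$ give
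$$
\frac{|W-W'|}{b-1}=\Big(\frac{|bW-W'|}{b-1}\Big)^{b}.
$$
The pair $(W,W')=(1/\mu,0)$ satisfies this closed condition only for $\mu=\mu_c$. Hence $|E|+|E'|\ge c_0$ on $\mathbb C$, locally uniformly in $\mu\in(0,\mu_c)$. Since $E''$ is bounded on vertical strips, the zeros are simple and uniformly separated. By Rouché's theorem, any point where $|E|$ is small lies within $C|E|$ of a zero. This proves (i).

Each zero moves according to $z'=-1/(\mu^2W'(z))$. Its speed is locally bounded in $\mu$, so it continues to the whole interval. As $\mu\to0$, the equation $W(z)=1/\mu$ forces $\operatorname{Re}z\to+\infty$, and taking logarithms gives (1). The left side of (1) is injective on a far right half-plane, so distinct branches have distinct labels. ∎

A *mode* is a pair $(p,k)$ with $p=\gamma+i\beta$, $\gamma>0$, $k\in\lambda\mathbb Z$ and $E(p^2-k^2)=0$. We call $\gamma$ its *rate* and $\beta$ its *frequency*. Writing $p^2-k^2=r+it$, we have
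$$
\gamma^2-\beta^2-k^2=r,\qquad 2\gamma\beta=t\ne0. \tag{2}
$$
Since $r$ is bounded, $\gamma\le T$ implies $|k|=O(T)$ and $|t|=O(T^2)$. There are thus $O(T^3)$ modes of rate at most $T$.

Let $\Gamma$ be the set of rates. For $\gamma\in\Gamma$, let $\mathcal P_\gamma$ be the space of real-valued combinations of the functions $e^{-i\beta x+iky}$ attached to modes of rate $\gamma$.

## 3. The after-image far from the stimulus

In this section $g\in L^\infty(\mathcal C)$ is real, $g=O(e^{-\eta x})$ for some $\eta>0$, and
$$
h=\mu\,\omega*g,\qquad F=g-h. \tag{3}
$$
The basic example is $g=f(a)$, for which $h=a-I$ and $F=I+f(a)-a$. We write
$$
\widetilde u(p,k)=\frac1L\int_{\mathcal C}u\,e^{px-iky}\,dx\,dy .
$$
For $\nu>0$ outside $\Gamma$, let $K_\nu$ be the operator on trigonometric polynomials that multiplies $e^{-i\beta x+iky}$ by $K((\nu+i\beta)^2-k^2)$.

The next lemma is the usual residue expansion; compare Tamekue et al. (2022) and Mallet-Paret (1999).

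**Lemma 3.** *If $F=O(e^{-\tau x})$ with $\tau>0$, there are $P_\gamma\in\mathcal P_\gamma$ such that, for every $\tau'<\tau$,*
$$
h=\sum_{\gamma\in\Gamma,\ \gamma<\tau}e^{-\gamma x}P_\gamma+O(e^{-\tau'x}).
$$
*The coefficient of the mode $(p,k)$ is a non-zero multiple of $\widetilde F(p,k)$.*

*If instead $F=e^{-\nu x}S+O(e^{-\tau x})$, with $S$ a real trigonometric polynomial, $0<\nu<\tau$ and $\nu\notin\Gamma$, such an expansion holds with the additional term $e^{-\nu x}K_\nu S$.*

*Proof.* For small $\operatorname{Re}p>0$ we have $\widetilde h=\mu W\widetilde g$ and $\widetilde F=E\widetilde g$, with $W$ and $E$ evaluated at $p^2-k^2$. Hence
$$
h=\sum_k\frac1{2\pi i}\int_{\operatorname{Re}p=\epsilon}K(p^2-k^2)\,\widetilde F(p,k)\,e^{-px+iky}\,dp .
$$
Take $\tau'$ close to $\tau$. On $\epsilon\le\operatorname{Re}p\le\tau'$, the function $\widetilde F$ is holomorphic and bounded uniformly in $k$. Outside a bounded set of $(p,k)$, we also have $|K(p^2-k^2)|\le Ce^{-(\operatorname{Im}p)^2-k^2}$ there. We may therefore move the contour to $\operatorname{Re}p=\tau'$. Each mode crossed contributes the coefficient $-\widetilde F(p,k)/(2pE'(p^2-k^2))$.

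In the second case, a term $S_{\beta k}e^{-i\beta x+iky}$ of $S$ adds $S_{\beta k}/(\nu+i\beta-p)$ to $\widetilde F(p,k)$. These poles give the additional term. ∎

The expansion could a priori be zero to all orders. A Carleman-type estimate excludes this.

**Proposition 4.** *Suppose that $g\ne0$ and that $|F|\le Ce^{-\eta x}|h|$ for large $x$. Then*
$$
h=e^{-\gamma x}P+O(e^{-(\gamma+\epsilon)x})\quad\text{for some }\gamma\in\Gamma,\ P\in\mathcal P_\gamma\setminus\{0\},\ \epsilon>0 .
$$
*In particular, the stationary state of every non-zero foveal stimulus has such a leading term.*

*Proof.* We know that $h=O(e^{-\eta x})$. If $h=O(e^{-\tau x})$, then $F=O(e^{-(\tau+\eta)x})$, so Lemma 3 gives either the conclusion or $h=O(e^{-(\tau+\eta/2)x})$. We may thus assume that $h$ and $F$ decay faster than every exponential, and we must show that $g=0$.

Put $\|u\|_\tau=\|e^{\tau x}u\|_{L^2(\mathcal C)}$. By the count of modes, every interval $[j,j+1]$ with $j$ large contains a point $\tau$ at distance at least $c_0\tau^{-3}$ from $\Gamma$. Let $\operatorname{Re}p=\tau$. For any zero $z$ of $E$ and any $k$, we can write $z+k^2=p_*^2$ with $(p_*,k)$ a mode. Then
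$$
|p^2-k^2-z|=|p-p_*|\,|p+p_*|\ge c_0\tau^{-2}.
$$
Lemma 2 and Plancherel's theorem now give $\|h\|_\tau\le C\tau^2\|F\|_\tau$.

Let $A=3/\eta$. Splitting the cylinder at $x=A\log\tau$ gives $\|F\|_\tau\le C\tau^{A\tau}+C\tau^{-3}\|h\|_\tau$. Hence $\|h\|_\tau\le\tau^{2A\tau}$ for these $\tau$, once they are large.

Given a large $X$, choose such a $\tau$ in $[e^{X/(4A)}-2,\,e^{X/(4A)}]$. The $L^2$ norm of $h$ on $\{x>X\}$ is then at most $e^{-\tau X/2}$. Since $h$ is Lipschitz, it follows that
$$
|h(x,y)|\le\exp\big(-e^{x/(4A)}\big)\qquad\text{for large }x. \tag{4}
$$

As $\omega$ is a difference of Gaussians and $g$ is bounded, $h(\cdot,y)$ extends to an entire function that is bounded on every horizontal strip. A non-zero bounded holomorphic function $u$ on $0\le\operatorname{Im}x\le d$ satisfies $\int_{\mathbb R}e^{-\pi|x|/d}\log|u|\,dx>-\infty$. This is the logarithmic integral theorem (Koosis, 1998), transferred conformally to the strip. With $d=4\pi A$, estimate (4) forces $h=0$. Then $W\widetilde g=0$, so $g=0$.

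For the last statement, take $g=f(a)$. Then $|F|\le Ca^2$ and $h=a$ for large $x$. Since $f$ vanishes only at $0$, $g=0$ would imply $a=0$ and $I=0$. ∎

We next pass from binary patterns to leading terms. Call a non-zero real trigonometric polynomial $P$ *monochromatic* if $-\Delta P=\Lambda P$ for some $\Lambda>0$. At a zero of such a $P$, the lowest homogeneous part of its Taylor series is harmonic. Consequently $P$ takes both signs near each of its zeros, and the zeros at which $\nabla P=0$ are isolated.

**Lemma 5.** *Let $u=e^{-\gamma x}(P+o(1))$ and $v=e^{-\nu x}(Q+o(1))$, where $P$ is monochromatic and $Q$ is a real trigonometric polynomial.*

*(i) If $v$ vanishes on the boundary of $\{u>0\}$ for large $x$, then $Q$ vanishes on $\{P=0\}$.*

*(ii) If $Q$ is monochromatic and $\{u>0\}=\{v>0\}$ for large $x$, then $Q=cP$ for some $c>0$.*

*Proof.* Choose $\xi_j\to+\infty$ such that $e^{i\beta\xi_j}\to1$ for all frequencies $\beta$ of $P$ and $Q$. The translates of $e^{\gamma x}u$ and $e^{\nu x}v$ by $\xi_j$ converge locally uniformly to $P$ and $Q$.

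(i) Take any disc centred at a zero of $P$. For large $j$, its translate by $\xi_j$ contains points where $u$ has either sign, hence a zero of $v$. So $Q$ has a zero in the closed disc, whose radius is arbitrary.

(ii) Passing to the limit gives $PQ\ge0$, so $P$ and $Q$ have the same zeros. The mean of $PQ$ is positive, so they share an exponential and have the same eigenvalue. The ratio $q=Q/P$ is smooth outside the discrete set $\Sigma$ of singular zeros of $P$, and $\operatorname{div}(P^2\nabla q)=0$ there.

We conclude as in Berestycki et al. (1997). Testing against $\psi^2q$, with $\psi$ compactly supported in $\mathcal C\setminus\Sigma$, gives
$$
\int\psi^2P^2|\nabla q|^2\le4\int Q^2|\nabla\psi|^2 .
$$
Cut off linearly at the two ends of the cylinder, and logarithmically around the points of $\Sigma$. This lets $\psi\to1$ with $\int|\nabla\psi|^2\to0$. Since $Q$ is bounded, $q$ is constant. ∎

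## 4. Analytic response functions

In this section we assume that
$$
N/\kappa^2\notin\mathbb Z\quad\text{for every odd integer }N. \tag{K}
$$
This holds for $\kappa^2=2$, for $\kappa=1.6$, and whenever $\kappa^2$ is irrational.

**Theorem 6.** *Assume (K). There is an at most countable set $\mathcal R\subset(0,\mu_c)$, depending only on $\omega$ and $L$, such that the following holds for $\mu\in(0,\mu_c)\setminus\mathcal R$. Let $f_1,f_2$ be response functions that are real-analytic on $\mathbb R$, and let $I_1,I_2$ be non-zero foveal stimuli. The corresponding stationary states have the same after-image if and only if, for some $c>0$,*
$$
I_2=cI_1\qquad\text{and}\qquad f_2(s)=c\,f_1(s/c)\quad\text{for all }s\in\mathbb R .
$$

**Corollary 7.** *Assume (K), let $\mu\in(0,\mu_c)\setminus\mathcal R$, and fix a real-analytic response function $f$. Distinct foveal stimuli always have distinct after-images if and only if $f$ is non-linear.*

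*Proof.* If $f$ has a non-zero Taylor coefficient of order $n\ge2$ at $0$, then $f=cf(\cdot/c)$ forces $c=1$. The zero stimulus is distinguished from all others, because the leading term in Proposition 4 takes both signs. If $f$ is linear, $I$ and $2I$ have the same after-image. ∎

We now define $\mathcal R$. Call a mode *positive* if $\beta>0$ and $k\ge0$. All other modes arise from these by changing the signs of $\beta$ and $k$. For a positive mode, with $r,t$ as in (2), and for $n\ge2$, put
$$
D_n(s)=\sum_{j=0}^n\binom nj\frac{(-1)^j}{E(\zeta_j(s))},\qquad \zeta_j(s)=n^2r+(n^2-l^2)s+inlt,\qquad l=n-2j .
$$
Two values of $s$ will occur. By (2),
$$
\zeta_j(\beta^2+k^2)=(n\gamma+il\beta)^2-(lk)^2,\qquad \zeta_j(\beta^2)=(n\gamma+il\beta)^2-(nk)^2. \tag{5}
$$
We say that $\mu$ is *non-resonant* if both of the following hold.

- **(a)** Any two distinct positive modes satisfy $\gamma'/\gamma\notin\mathbb Q$ and $\beta'/\beta\notin\mathbb Q$.
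- **(b)** $D_n(\beta^2)\ne0$ and $D_n(\beta^2+k^2)\ne0$ for every positive mode and every $n\ge2$.

Condition (a) gives $n\gamma\notin\Gamma$, so by (5) the denominators in (b) do not vanish. It also shows that each rate belongs to a single positive mode, so that the non-zero elements of $\mathcal P_\gamma$ are monochromatic. Let $\mathcal R$ be the set of resonant $\mu$.

**Lemma 8.** *Under (K), the set $\mathcal R$ is at most countable.*

*Proof.* By Lemma 2, the positive modes form countably many real-analytic branches in $\mu$, indexed by $(N,k)$. A resonance is thus one of countably many real-analytic equations in $\mu$, after clearing denominators. It suffices to show that none holds identically. We let $\mu\to0$ with all indices fixed.

*Condition (a).* Put $M=b^{-1}\log(1/\mu)$ and $\delta=e^{-(b-1)M}$. By (1), $r=M+O(\delta)$ and $t=\pi N/b+O(\delta)$. By (2),
$$
\gamma^2=M+k^2+\frac{\pi^2N^2}{4b^2M}+O(M^{-2}),\qquad \beta=\frac t{2\gamma}. \tag{6}
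$$
If $\gamma'/\gamma$ is constant in $\mu$, it equals its limit $1$. If $\beta'/\beta$ is constant, it equals its limit $N'/N$. In both cases $\gamma'/\gamma=1+O(\delta)$, and (6) gives $(N',k')=(N,k)$.

*Condition (b).* Put $\varepsilon=bt-\pi N$. The imaginary part of (1) reads
$$
\varepsilon=-\delta\sin((b-1)t)+O(\delta^2).
$$
Here $(b-1)t\to\pi N-\pi N/b$, which is not a multiple of $\pi$ by (K). Hence $c_0\delta\le|\varepsilon|\le C\delta$. By (6), both values of $s$ lie in $[c_0/M,\,C]$.

Since $\operatorname{Re}\zeta_j\ge4r$, we have $1/E(\zeta_j)=\mu^{-1}e^{-b\zeta_j}(1+O(\delta^3))$. Also $e^{-i\pi Nnl}=(-1)^n$. Therefore
$$
\begin{aligned}
(-1)^n\mu\,e^{bn^2(r+s)}D_n(s)&=\sum_{j=0}^n(-1)^j\binom nj e^{bsl^2-inl\varepsilon}+O(\delta^3)\\
&=2^n\,\mathbb E\big[\sinh^n(X-in\varepsilon)\big]+O(\delta^3),
\end{aligned}
$$
where $X$ is a centred Gaussian variable of variance $2bs$.

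For even $n$, the expectation is $\mathbb E[\sinh^nX]+O(\delta)$, and its first term is at least $c_0M^{-n/2}$. For odd $n$, it is
$$
-in^2\varepsilon\,\mathbb E[\sinh^{n-1}X\cosh X]+O(\delta^2),
$$
and its first term has modulus at least $c_0\delta M^{-(n-1)/2}$. Since $\delta$ is exponentially small in $M$, we get $D_n(s)\ne0$ for small $\mu$. ∎

The next lemma says that neither an extra mode nor a change in a Taylor coefficient of $f$ can leave the contours in place.

**Lemma 9.** *Let $\mu$ be non-resonant and $P\in\mathcal P_\gamma\setminus\{0\}$. Then $Q$ does not vanish identically on $\{P=0\}$ in either of the following cases:*

*(i) $Q\in\mathcal P_{\gamma'}\setminus\{0\}$ with $\gamma'\ne\gamma$;*

*(ii) $Q=K_{n\gamma}(P^n)$ with $n\ge2$.*

*Proof.* (i) For each $y$, the function $P(\cdot,y)$ vanishes on a progression of step $\pi/\beta$. The function $Q(\cdot,y)$ is a sinusoid of frequency $\beta'\notin\beta\mathbb Z$. It can vanish on that progression only if it is zero.

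(ii) Adding $P^n$ to $Q$ does not change its values on $\{P=0\}$, and it replaces the multiplier $K$ by $1/E$. We make this replacement. Write
$$
P=U+V+\bar U+\bar V,\qquad U=Ae^{-i\beta x+iky},\quad V=Be^{i\beta x+iky}.
$$

Suppose first that $k=0$ or $AB=0$. Reflecting $y$ if necessary, we may write $P=U+\bar U$ with $A\ne0$. On $\{P=0\}$ we have $\bar U=-U$, so (5) gives $Q=U^nD_n(\beta^2+k^2)\ne0$.

Now suppose that $k>0$ and $AB\ne0$. With $Y=e^{iky}$ and $Z=e^{2i\beta x}$,
$$
e^{i\beta x}P=(AY+\bar B/Y)+Z\,(BY+\bar A/Y).
$$
For all but finitely many $Y$ on the unit circle, this vanishes at the unimodular number
$$
Z(Y)=-\frac{AY+\bar B/Y}{BY+\bar A/Y}.
$$
The function $e^{in\beta x}Y^{-n}Q$ is a polynomial $\Phi(Z,1/Y)$, and (5) gives
$$
\Phi(Z,0)=\sum_{j=0}^n\binom nj\frac{A^{n-j}(BZ)^j}{E(\zeta_j(\beta^2))}.
$$
If $Q$ vanished on $\{P=0\}$, the rational function $\Phi(Z(Y),1/Y)$ would be identically zero. Letting $Y\to\infty$ would give $0=\Phi(-A/B,0)=A^nD_n(\beta^2)$, contrary to (b). ∎

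**Proof of Theorem 6.** Sufficiency is immediate, since then $a_2=ca_1$. Assume that the after-images are the same.

*Step 1: the scale.* By Proposition 4, $a_i=e^{-\gamma_ix}P_i+O(e^{-(\gamma_i+\epsilon)x})$. Lemma 5(ii) gives $P_2=cP_1$ with $c>0$, and then (a) gives $\gamma_1=\gamma_2=:\gamma$. Replacing $(I_2,f_2,a_2)$ by $(I_2/c,\,f_2(c\,\cdot)/c,\,a_2/c)$, we may assume that $P_1=P_2=:P$.

Take $g=f_2(a_2)-f_1(a_1)$ in (3). For large $x$, the function $h$ equals $a_2-a_1$ and vanishes on the boundary of $\{a_1>0\}$. Also $h=O(e^{-(\gamma+\epsilon)x})$. By Lemmas 5(i) and 9(i),
$$
h\text{ has no leading term of the form }e^{-\gamma'x}Q,\quad Q\in\mathcal P_{\gamma'}\setminus\{0\}. \tag{7}
$$
Since $f_2(a_2)-f_2(a_1)=h\,(1+O(e^{-\gamma x}))$, we also have
$$
F=(f_2-f_1)(a_1)+O(e^{-\gamma x}|h|). \tag{8}
$$

*Step 2: the response function.* Suppose that $(f_2-f_1)(s)=d_ns^n+O(s^{n+1})$ near $0$, with $d_n\ne0$. Necessarily $n\ge2$.

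If $h=O(e^{-\tau x})$, then (8), Lemma 3 and (7) give $h=O(e^{-\tau'x})$ for every $\tau'<\min\{\tau+\gamma,n\gamma\}$. After finitely many repetitions this bound holds for every $\tau'<n\gamma$. Then (8) becomes
$$
F=d_ne^{-n\gamma x}P^n+O(e^{-(n\gamma+\epsilon)x}).
$$
As $n\gamma\notin\Gamma$, Lemma 3 gives $h=e^{-n\gamma x}\big(d_nK_{n\gamma}(P^n)+o(1)\big)$. This contradicts Lemmas 5(i) and 9(ii). So $f_1$ and $f_2$ have the same Taylor series at $0$, and $f_1=f_2$ by analyticity.

*Step 3: the stimulus.* Now (8) gives $|F|\le Ce^{-\gamma x}|h|$ for large $x$. By Proposition 4 and (7), $g=0$. A non-constant, non-decreasing analytic function is injective, so $a_1=a_2$ on the whole cylinder. The stationary equation gives $I_1=I_2$. ∎

**Remark 1.** Under the hypotheses of Theorem 6, symmetries of the percept are symmetries of its causes. Let $T$ be a rotation of the visual field. If $T$ preserves the after-image, then $I\circ T=cI$, and comparing norms gives $c=1$. If $T$ exchanges $\{a>0\}$ and $\{a<0\}$ far out, the same argument applied to $(-I\circ T,\,-f(-\,\cdot))$ shows that $I\circ T=-I$ and that $f$ is odd.

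**Remark 2.** The reflection $x\mapsto-x$ transfers all our results to stimuli confined to the periphery, the second configuration of Billock and Tsou. The after-image then needs to be known only in an arbitrarily small disc around the fovea.

## 5. Response functions that are linear near rest

We now take $\kappa^2=2$, so that $\mu_c=4$. The zeros of $E$ are
$$
\rho\pm i\theta+2\pi i\mathbb Z,\qquad \rho=-\tfrac12\log\mu,\qquad \theta=\arccos(\sqrt\mu/2).
$$
By (2), every $P\in\mathcal P_\gamma$ satisfies $-\Delta P=(\gamma^2-\rho)P$, whether or not $\mu$ is resonant.

Resonances do occur. For $\mu=1$ and $p=\sqrt{i\pi/3}=\gamma+i\beta$, both $(p,0)$ and $(5p,0)$ are modes. The function $e^{-5\gamma x}\sin5\beta x$ vanishes at every zero of $e^{-\gamma x}\sin\beta x$, so Lemma 9(i) fails. Uniqueness nevertheless survives, because a true stationary state always contains further modes that are arithmetically independent of the first ones.

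**Theorem 10.** *Let $\kappa^2=2$ and $0<\mu<4$. Let $f_1,f_2$ be response functions equal to the identity near $0$, and let $I_1,I_2$ be non-zero foveal stimuli. The stationary states have the same after-image if and only if, for some $c>0$,*
$$
f_2(a_2)=c\,f_1(a_1)\quad\text{a.e. on }\mathcal C .
$$
*If $f_1$ and $f_2$ are linear, this is equivalent to $I_2=cI_1$.*

We use the embedding theorem of Cassels (1976). It states that a finitely generated field of characteristic zero embeds in $\mathbb Q_\ell$ for infinitely many primes $\ell$, in such a way that finitely many prescribed non-zero elements become $\ell$-adic units.

**Proof.** Sufficiency is clear, since $f_i(a_i)=a_i$ for large $x$. The last sentence follows from the stationary equation.

Assume that the after-images are the same. The functions $F_i=I_i+f_i(a_i)-a_i$ vanish for large $x$, so Lemma 3 expands $a_i$ to all orders. By Proposition 4 and Lemma 5(ii), the leading polynomial of $a_2$ is $c>0$ times that of $a_1$. The leading rates agree, because the eigenvalue $\gamma^2-\rho$ determines $\gamma$.

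Take $g=f_2(a_2)-cf_1(a_1)$ in (3), so that $h=a_2-ca_1$ for large $x$. Suppose that $g\ne0$. By Proposition 4 we then have asymptotic expansions
$$
a_1\sim\sum_{\gamma\ge\gamma_0}e^{-\gamma x}P_\gamma,\qquad h\sim\sum_{\gamma\ge\gamma_1}e^{-\gamma x}Q_\gamma,
$$
where $\gamma_1>\gamma_0$, and where $P:=P_{\gamma_0}$ and $Q:=Q_{\gamma_1}$ are non-zero. By Lemma 5(i), $Q=0$ on $\{P=0\}$.

*Step 1: old and new rates.* Let $\mathbb F\subset\mathbb C$ be the field generated by $i,\pi,\rho,\theta,\lambda$ and by the numbers $p$ of all modes of rate at most $\gamma_1$. It is finitely generated and stable under conjugation, and it contains $p^2$ for every mode. Let $\operatorname{Tr}$ be the normalised trace, which sends a number algebraic over $\mathbb F$ to the average of its conjugates over $\mathbb F$. It is an $\mathbb F$-linear projection onto $\mathbb F$.

If $p\in\mathbb F$, then $\gamma,\beta\in\mathbb F$. Otherwise $p$ and $\bar p$ have trace zero, so that
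$$
\operatorname{Tr}\gamma=\operatorname{Tr}\beta=0 .
$$
In this second case $\gamma\notin\mathbb F$, and we call the rate $\gamma$ *new*.

*Step 2: a new rate occurs in $a_1$.* Since $\widetilde F_1=E\,\widetilde{f_1(a_1)}$, there is $k$ with $\widetilde F_1(\cdot,k)\not\equiv0$. For some $R$, the function $e^{-Rp}\widetilde F_1(p,k)$ is holomorphic and bounded on $\operatorname{Re}p>1$. Its zeros there satisfy the Blaschke condition $\sum(\operatorname{Re}p-1)/|p|^2<\infty$.

Consider the modes $(p_j,k)$, $j\ge1$, given by
$$
p_j^2=u+jv,\qquad u=\rho+i\theta+k^2,\qquad v=2\pi i .
$$
We have $p_j\sim e^{i\pi/4}\sqrt{2\pi j}$. Hence $\sum j^{-1/2}$ converges over the indices with $\widetilde F_1(p_j,k)=0$, and these indices contain no infinite arithmetic progression.

Now embed $\mathbb F$ in $\mathbb Q_\ell$, with $\ell$ odd and $u,v$ units. For all $j$ in some residue class modulo $\ell$, the number $u+jv$ is a quadratic non-residue, so $p_j\notin\mathbb F$. By Lemma 3, one of these modes has a non-zero coefficient in $a_1$.

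Let $\gamma_a$ be the least new rate with $P_{\gamma_a}\ne0$. Let $\gamma_h$ be the least new rate with $Q_{\gamma_h}\ne0$, or $+\infty$ if there is none. Put
$$
\nu_*=\min\{\gamma_a+\gamma_1-\gamma_0,\ \gamma_h\}.
$$
Then $\nu_*\notin\mathbb F$. The two numbers in the minimum are different: when both are finite, their traces are $\gamma_1-\gamma_0$ and $0$. Set $S=P_{\gamma_a}$ if the first is smaller, and $S=Q_{\gamma_h}$ otherwise.

*Step 3: choice of a line.* There is a zero $(x_0,y_0)$ of $P$ such that
$$
\partial_xP(x_0,y_0)\ne0,\qquad \partial_xQ(x_0,y_0)\ne0,\qquad S(\cdot,y_0)\not\equiv0. \tag{9}
$$
Indeed, all frequencies are non-zero, so $P(\cdot,y)$ has mean zero and vanishes somewhere for every $y$. The set $\{P=0\}$ consists of countably many regular arcs and isolated singular points. It therefore contains an arc on which $\partial_xP\ne0$. Along this arc $\nabla Q$ is parallel to $\nabla P$ and vanishes only at isolated points. Finally, $S(\cdot,y)\equiv0$ for at most finitely many $y$. From now on all functions are restricted to $y=y_0$.

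*Step 4: expansion along the contours.* Fix $T>\nu_*$. All sums below run over rates at most $T$. Let $G$ be the additive group generated by the corresponding frequencies. A unitary character $\chi$ of $G$ acts on real trigonometric polynomials by multiplying $e^{-i\beta x}$ by $\chi(\beta)$; we write this action as a superscript. Translation by $\xi$ is the action of $\chi_\xi(\beta)=e^{-i\beta\xi}$. By Kronecker's theorem, every $\chi$ is a limit of characters $\chi_\xi$ along a sequence $\xi\to+\infty$.

Put $A_\gamma^\chi(s)=e^{-\gamma s}P_\gamma^\chi(s)$ and $H_\gamma^\chi(s)=e^{-\gamma s}Q_\gamma^\chi(s)$. Let $\mathcal U$ be the open set of characters that are sufficiently close to $1$ on the frequencies of $P$. By (9) and the implicit function theorem, for $\chi\in\mathcal U$ and small $w=(w_\gamma)$, the function
$$
A^\chi_{\gamma_0}+\sum_{\gamma>\gamma_0}w_\gamma A_\gamma^\chi \tag{10}
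$$
has a simple zero $s(w,\chi)$ near $x_0$. This zero is smooth in $(w,\chi)$, with uniform bounds.

Take $\xi$ large with $\chi=\chi_\xi\in\mathcal U$, and take $w_\gamma=e^{-(\gamma-\gamma_0)\xi}$. For bounded $s$, the function (10) differs from $e^{\gamma_0\xi}a_1(\xi+s)$ by $O(e^{-(T-\gamma_0)\xi})$. So $a_1$ changes sign, and $h$ has a zero, within $O(e^{-(T-\gamma_0)\xi})$ of $\xi+s(w,\chi_\xi)$. The truncated expansion of $h$ has derivative $O(e^{-\gamma_1\xi})$ there. It follows that
$$
\sum_\gamma e^{-\gamma\xi}H_\gamma^{\chi_\xi}\big(s(w,\chi_\xi)\big)=O(e^{-T\xi}).
$$
Taylor's formula in $w$ turns this into
$$
\sum_{\nu<T}e^{-\nu\xi}\,C_\nu(\chi_\xi)=O(e^{-T\xi}),
$$
a finite sum with coefficients $C_\nu$ continuous on $\mathcal U$. By Kronecker's theorem and induction on $\nu$, every $C_\nu$ vanishes identically on $\mathcal U$.

*Step 5: the first new exponent.* Each term of the Taylor expansion has an exponent
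$$
\nu=\gamma+\sum_i(\gamma^{(i)}-\gamma_0),\qquad Q_\gamma\ne0,\quad P_{\gamma^{(i)}}\ne0,\quad\gamma^{(i)}>\gamma_0 .
$$
If no new rate is involved, then $\nu\in\mathbb F$, so $\nu\ne\nu_*$. If a new rate is involved, then $\nu\ge\nu_*$, and by Step 2 equality holds for exactly one term. With $s_0=s(0,\chi)$, we obtain
$$
C_{\nu_*}(\chi)=-\frac{(H^\chi_{\gamma_1})'(s_0)}{(A^\chi_{\gamma_0})'(s_0)}\,A^\chi_{\gamma_a}(s_0)\qquad\text{or}\qquad C_{\nu_*}(\chi)=H^\chi_{\gamma_h}(s_0),
$$
according as $S=P_{\gamma_a}$ or $S=Q_{\gamma_h}$.

For any real $\xi$, choose $\chi(\beta)=e^{-i\xi(\beta-\operatorname{Tr}\beta)}$. By Step 1 this is a unitary character of $G$. It is trivial on the frequencies of $P$ and $Q$, and it translates $S$ by $\xi$. Thus $\chi\in\mathcal U$ and $s_0=x_0$. Since $P$ and $Q$ vanish at $x_0$, the quotient of derivatives above is non-zero by (9). So $C_{\nu_*}(\chi)=0$ gives $S(x_0+\xi,y_0)=0$ for all $\xi$, which contradicts (9). Hence $g=0$. ∎

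**Remark 3.** Take $\mu=1$ and $f$ linear. Tamekue et al. (2022) obtain MacKay's rings as the sign changes of the response to the step control $H(-x)$, where $H$ is the Heaviside function. By Theorem 10, these rings characterise the control. Any foveal stimulus that produces the same black and white rings beyond some radius is a positive multiple of $H(-x)$.

**Remark 4.** The same authors explore the family $f_{m\alpha}(s)=\max(-m,\min(1,\alpha s))$. For the kernel of this section, $m>0$ and a known slope with $\mu\alpha<4$, Theorem 10 applies to $f_{m\alpha}/\alpha$ with gain $\mu\alpha$. Among experiments in which both saturation levels are reached, the after-image therefore determines the asymmetry
$$
m=-\frac{\operatorname{ess\,inf}f_{m\alpha}(a)}{\operatorname{ess\,sup}f_{m\alpha}(a)},
$$
with no further knowledge of the stimulus.

## 6. Conclusions

Under (K) and at non-resonant subcritical gain, passing from a foveal stimulus and an analytic response function to their distant binary after-image loses exactly one positive number. If the response function is known and non-linear, nothing is lost. For $\kappa^2=2$ and responses that are linear near rest, the firing rate is determined up to a factor at every subcritical gain.

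These are uniqueness theorems for exact data on an unbounded cortex, and we claim no stability. The proofs rely on displacements of the contours that are exponentially small in cortical distance.

Two questions remain open. First, we do not know whether the conclusion of Theorem 6 can actually fail at a resonant gain, or without (K). Lemma 8 also does not certify any particular value of $\mu$ as non-resonant. Second, we have assumed the kernel and the linear gain to be known, and it is natural to ask whether the after-image determines them too.
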